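# A Short Proof of the Class-Pair Margin Bound for Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Kusunoki and Tatsumi (2023), which controls the error of a multi-class linear classifier by the sum of its reciprocal class-pair margins. The original proof first fixes the margins and then takes a weighted union bound over an infinite grid with one axis per class pair. The present proof needs no fixed-margin theorem, grid, or union bound. Writing the margin loss as a difference of two absolute values turns each margin into a bias term, so that one random variable controls all classifiers and all margins. Markov's and McDiarmid's inequalities then complete the argument. The resulting bound implies the original one with its stated constants, for every number of classes and every confidence level.

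**Keywords:** Support vector machine, Multi-class classification, Margin bound, Concentration inequality

## 1 Introduction

A support vector machine (SVM) (Cortes and Vapnik (1995)) prefers a separating hyperplane that stays far from the training instances. With $c$ classes, a linear classifier has $c(c-1)/2$ pairwise boundaries, each with its own geometric margin. Kusunoki and Tatsumi (2023) proposed to minimize a norm of the reciprocals of these margins. Their main theoretical result, Theorem 4 of that paper, supports this criterion by a generalization bound. Because the margins are chosen after the data are seen, the bound must hold for all margin vectors simultaneously.

Such uniformity is usually obtained by discretization. Koltchinskii and Panchenko (2002) proved a bound at each dyadic margin and combined these bounds by a weighted union bound, which produces an iterated logarithm; see also Kakade et al (2008) and Mohri et al (2018). Kusunoki and Tatsumi carried out this argument on a grid of dimension $c(c-1)/2$, and theirs is the only earlier proof of the theorem that we know. For binary problems, sharper rates were obtained by Larsen and Schalburg (2025) and, for realizable SVM, by Hanneke and Kontorovich (2026). Those results have unspecified or large constants and do not give the inequality considered here.

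This paper avoids discretization. After multiplication by the margin $s$, the margin loss depends on $s$ only through a translation and an additive constant. One expectation estimate for linear functions with a bias therefore covers all margins, and Markov's inequality yields the bound, with no confidence term, with probability $1/8$. Concentration raises this probability to $1-\delta$.

The ingredients have precedents. Collobert et al (2006) wrote the ramp loss as a difference of convex functions for the purpose of optimization. Koltchinskii and Panchenko (2002) used translates of a ramp of fixed width to study margin distributions. Boedihardjo (2024) controlled all Lipschitz functions of linear forms at once, by generic chaining and with an unspecified constant. Closest to our probabilistic step, Bellec et al (2017, 2018) established homogeneous inequalities in penalized regression with probability $1/2$ and amplified them by Gaussian concentration. Our contribution is to combine the ramp decomposition with this kind of amplification, in a way that treats all class pairs together and preserves the constants.

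Section 2 fixes the notation and states the theorem. Section 3 proves a stronger bound. Section 4 deduces the theorem and compares the two proofs, and Section 5 concludes.

## 2 Multi-class Classification with Class-Pair Margins

### 2.1 Linear Classifiers and Margin Losses

Let $\mathcal{X}\subseteq\{x\in\mathbf{R}^n \mid \|x\|\le r\}$ with $r>0$, and let $\mathcal{Y}=\{1,\ldots,c\}$ with $c\ge2$. The sample $Z=(z_1,\ldots,z_m)$ consists of independent instances $z_i=(x_i,y_i)$ from a distribution $\mathcal{D}$ on $\mathcal{X}\times\mathcal{Y}$. As in the original proof, the radius $r$ applies to every possible sample.

Let $\mathcal{E}$ be the set of class pairs $e=(j,k)$ with $j<k$, and put $\bar c=|\mathcal{E}|=c(c-1)/2$. The family $\mathcal{H}$ consists of the functions
$$h(x,e)=v_e^\top x,\qquad \|v_e\|\le1,$$
where $v_{(j,k)}$ is a positive multiple of $w_j-w_k$ for some class weights $w_1,\ldots,w_c$. Only the condition $\|v_e\|\le1$ will be used.

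For $e=(j,k)$, set $y^e=+1$ if $y=j$, $y^e=-1$ if $y=k$, and $y^e=0$ otherwise. We write $e\ni y$ when $y\in\{j,k\}$.

**Definition 1** (Error and margin loss) For $u>0$, let $\Phi_u(t)=\min\{1,\max\{0,1-t/u\}\}$. For $h\in\mathcal{H}$ and $s=(s_e)\in(0,\infty)^{\bar c}$, put
$$R(h)=\mathop{\mathbb{P}}_{(x,y)\sim\mathcal{D}}\Big[\min_{e\ni y}y^eh(x,e)\le0\Big],$$
$$\psi_{h,s}(x,y)=\sum_{e\ni y}\Phi_{s_e}(y^eh(x,e)),\qquad \widehat R_{Z,s}(h)=\frac1m\sum_{i=1}^m\psi_{h,s}(z_i).$$

The sum defining $\psi_{h,s}$ has $c-1$ terms in $[0,1]$, and at least one of them equals $1$ on the event defining $R(h)$. Hence
$$0\le\psi_{h,s}\le c-1,\qquad R(h)\le\mathop{\mathbb{E}}_{z\sim\mathcal{D}}[\psi_{h,s}(z)].\tag{1}$$

### 2.2 The Class-Pair Margin Bound

The statement to be proved is the following.

**Theorem 1** (Kusunoki and Tatsumi (2023), Theorem 4) *Let $a>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal{H}$ and every $s\in(0,a]^{\bar c}$ satisfy*
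$$R(h)\le\widehat R_{Z,s}(h)+\frac{4r}{\sqrt m}\sum_{e\in\mathcal{E}}\frac1{s_e}+c\sqrt{\sum_{e\in\mathcal{E}}\frac{\log\log_2(2a/s_e)}{m}}+c\sqrt{\frac{\log(2^{\bar c}/\delta)}{2m}}.$$

## 3 Margin Theory without Discretization

**Definition 2** (Deviation) For a bounded measurable function $f$ on $\mathcal{X}\times\mathcal{Y}$, let
$$\Delta_Z(f)=\mathop{\mathbb{E}}_{z\sim\mathcal{D}}[f(z)]-\frac1m\sum_{i=1}^mf(z_i).$$

The map $\Delta_Z$ is linear and vanishes on constants. Every supremum below can be restricted by continuity to a countable dense set of parameters, so it is measurable.

Apart from the inequalities of Markov, Jensen, and Cauchy–Schwarz, we quote only the following result.

**Theorem 2** (McDiarmid (1989)) *Let $F$ be a measurable real function of $m$ independent random variables. Suppose that replacing any one argument changes $F$ by at most $\beta/m$, where $\beta>0$. Then, for $t\ge0$, each of $\mathbb{P}[F\ge\mathbb{E}F+t]$ and $\mathbb{P}[F\le\mathbb{E}F-t]$ is at most $\exp(-2mt^2/\beta^2)$.*

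We collect the linear functions of all class pairs in one family:
$$\mathcal{G}=\{(x,y)\mapsto y^ev^\top x \mid e\in\mathcal{E},\ \|v\|\le1\}.$$
The next lemma is the standard Rademacher computation (Bartlett and Mendelson (2002); Mohri et al (2018)), applied to $\mathcal{G}$ with a bias. For completeness, we include symmetrization and the contraction principle of Ledoux and Talagrand (1991), the latter with the short argument found in Meir and Zhang (2003).

**Lemma 3** *For $\rho\ge0$ and any $1$-Lipschitz function $\varphi:\mathbf{R}\to\mathbf{R}$,*
$$\mathbb{E}\sup_{g\in\mathcal{G},\,0\le b\le\rho}\Delta_Z\big(\varphi\circ(g-b)\big)\le\frac{3r+\rho}{\sqrt m}.$$

*Proof* Let $f$ range over the functions $g-b$. Take an independent copy $(z_i')$ of the sample and independent uniform signs $\sigma_i$. By Jensen's inequality, and because exchanging $z_i$ with $z_i'$ preserves the joint distribution,
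$$m\,\mathbb{E}\sup_f\Delta_Z(\varphi\circ f)\le\mathbb{E}\sup_f\sum_i\sigma_i\big(\varphi(f(z_i'))-\varphi(f(z_i))\big)\le2\,\mathbb{E}\sup_f\sum_i\sigma_i\varphi(f(z_i)).$$

Deleting $\varphi$ from the $i$-th term cannot decrease the last expectation. Indeed, condition on everything except $\sigma_i$, and let $A(f)$ be the sum of the other terms. Then
$$\begin{aligned}
\sum_{\sigma_i=\pm1}\sup_f\big(A(f)+\sigma_i\varphi(f(z_i))\big)
&\le\sup_{f,f'}\big(A(f)+A(f')+|f(z_i)-f'(z_i)|\big)\\
&=\sum_{\sigma_i=\pm1}\sup_f\big(A(f)+\sigma_if(z_i)\big),
\end{aligned}$$
where the equality follows from the symmetry between $f$ and $f'$. We delete $\varphi$ from all terms in turn.

Now put $S_j=\sum_{i:y_i=j}\sigma_ix_i$ and $T=\sum_i\sigma_i$. For the function $f$ given by $e=(j,k)$, $v$, and $b$,
$$\sum_i\sigma_if(z_i)=v^\top(S_j-S_k)-bT\le\Big(2\sum_{l=1}^c\|S_l\|^2\Big)^{1/2}+\rho\max\{-T,0\}.$$
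Since the signs are independent and symmetric, $\mathbb{E}\sum_l\|S_l\|^2\le mr^2$ and $\mathbb{E}\max\{-T,0\}=\frac12\mathbb{E}|T|\le\frac12\sqrt m$. Therefore
$$m\,\mathbb{E}\sup_f\Delta_Z(\varphi\circ f)\le(2\sqrt2\,r+\rho)\sqrt m\le(3r+\rho)\sqrt m.\qquad\square$$

We can now treat all margin vectors at once.

**Theorem 4** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal{H}$ and every $s\in(0,\infty)^{\bar c}$ satisfy*
$$R(h)\le\widehat R_{Z,s}(h)+\frac{4r}{\sqrt m}\sum_{e\in\mathcal{E}}\frac1{s_e}+(c-1)\frac{\sqrt{\log8}+\sqrt{\log(1/\delta)}}{\sqrt{2m}}.$$

*Proof* By (1), it suffices to show that, with probability at least $1-\delta$, the last term is an upper bound for
$$F(Z)=\sup_{h,s}\Big(\Delta_Z(\psi_{h,s})-\frac{4r}{\sqrt m}\sum_{e\in\mathcal{E}}\frac1{s_e}\Big).$$

We first show that $\mathbb{P}[F\le0]\ge1/8$. Checking the ranges $t\le0$, $0\le t\le u$, and $t\ge u$ gives the identity
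$$\Phi_u(t)=\frac12+\frac{|t-u|-|t|}{2u}.\tag{2}$$
Accordingly, define
$$U=\sup_{g\in\mathcal{G},\,b\ge0}\Delta_Z(|g-b|),\qquad V=\sup_{g\in\mathcal{G}}\Delta_Z(-|g|).$$
Both are nonnegative, since $0\in\mathcal{G}$. In $U$ we may restrict to $b\le r$: as $g\le r$, the function $|g-b|$ differs from $|g-r|$ by a constant when $b>r$. Lemma 3, with $\rho=r$ and $\rho=0$, thus gives
$$\mathbb{E}[U+V]\le\frac{4r}{\sqrt m}+\frac{3r}{\sqrt m}=\frac{7r}{\sqrt m}.$$

For $h\in\mathcal{H}$, the functions $g_e(x,y)=y^eh(x,e)$ belong to $\mathcal{G}$. Each of the $\bar c-(c-1)$ pairs not containing $y$ has $\Phi_{s_e}(g_e(x,y))=\Phi_{s_e}(0)=1$. Hence $\psi_{h,s}$ differs from $\sum_{e\in\mathcal{E}}\Phi_{s_e}\circ g_e$ by a constant, and (2) yields, for all $h$ and $s$,
$$\Delta_Z(\psi_{h,s})=\sum_{e\in\mathcal{E}}\frac{\Delta_Z(|g_e-s_e|)+\Delta_Z(-|g_e|)}{2s_e}\le\frac{U+V}{2}\sum_{e\in\mathcal{E}}\frac1{s_e}.\tag{3}$$
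So $F\le0$ whenever $U+V\le8r/\sqrt m$. By Markov's inequality, this has probability at least $1/8$.

Next, by (1), replacing one instance changes every $\Delta_Z(\psi_{h,s})$, and hence $F$, by at most $(c-1)/m$. If $\mathbb{E}F>0$, the lower tail in Theorem 2 gives
$$\frac18\le\mathbb{P}[F\le0]\le\exp\Big(-\frac{2m(\mathbb{E}F)^2}{(c-1)^2}\Big).$$
Thus $\mathbb{E}F\le(c-1)\sqrt{(\log8)/(2m)}$, whatever the sign of $\mathbb{E}F$. By the upper tail, $F\le\mathbb{E}F+(c-1)\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. $\square$

## 4 Recovery of the Original Bound and Comparison of Proofs

Only a comparison of constants remains.

*Proof of Theorem 1* By the Cauchy–Schwarz inequality and $\log8=3\log2$,
$$\Big(\sqrt{\log8}+\sqrt{\log(1/\delta)}\Big)^2\le\Big(\frac3{\bar c}+1\Big)\big(\bar c\log2+\log(1/\delta)\big)=\Big(\frac3{\bar c}+1\Big)\log(2^{\bar c}/\delta).$$
Moreover, for $c\ge2$,
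$$c^2-(c-1)^2\Big(\frac3{\bar c}+1\Big)=\frac{(c-2)(2c-3)}{c}\ge0.$$
Hence the last term in Theorem 4 is at most the last term in Theorem 1. The iterated-logarithm term of Theorem 1 is nonnegative for $s\in(0,a]^{\bar c}$, and the other terms coincide. $\square$

The two proofs rest on the same basic tools. The original quotes the Rademacher generalization theorem, which combines symmetrization with McDiarmid's inequality, together with the contraction lemma and the Rademacher estimate for linear functions. Theorem 2 and Lemma 3 cover this material here.

The simplification lies in the passage to all margins. The original first proves a separate fixed-margin theorem. It then assigns a confidence level to each point of an infinite $\bar c$-dimensional grid, sums the failure probabilities as a $\bar c$-fold series, and tracks three terms of the bound while rounding $s$ to the grid. Here, uniformity is the deterministic inequality (3), and concentration is applied to the single random variable $F$.

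The shorter argument also proves more. Theorem 4 has no upper limit $a$ on the margins and no iterated logarithm. For fixed $\delta$, its last term has order $c/\sqrt m$ rather than $c^2/\sqrt m$. The reciprocal-margin term is the same in both theorems.

## 5 Concluding Remarks

We have proved the class-pair margin bound of Kusunoki and Tatsumi at full strength without discretizing the margins. Identity (2) moves each margin into a bias term, after which the sum of reciprocal margins factors out of the deviation. The proof uses only inner products and norms of the inputs. It therefore applies unchanged in a separable Hilbert space, and in particular to the feature space of the RBF kernel.
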